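# The Bit Complexity of Gossip with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits a node must send when vectors in $\mathbb R^d$ are averaged by gossip with a symmetric mixing matrix of spectral gap $\delta$. Choco-Gossip (Koloskova, Stich and Jaggi, 2019) converges with arbitrarily short messages, but its guarantee pays for shorter messages with proportionally more rounds.

We (i) prove that no compressor avoids this trade. Over matrices with entries of either sign, every gossip protocol needs $\frac{\Lambda d}{2}\log_2\frac1\epsilon$ bits per node to reach squared error $\epsilon$, where $\Lambda=\frac12+\frac1{2\sqrt{\delta(2-\delta)}}$. The nodes may know the network and use arbitrary interactive encodings. We (ii) match the bound up to a constant, so the bit complexity is $\Theta(d\,\delta^{-1/2}\log\frac1\epsilon)$. We (iii) transfer the bound to nonnegative matrices for linear schemes whose nodes compress blockwise in different bases. Finally, we (iv) determine the exact distortion–rate function of the underlying sparse linear system on our hard networks. A bit of accuracy costs exactly $\Lambda$ times what it costs in ordinary source coding.

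## 1 Introduction

In the average consensus problem, $n$ nodes hold vectors $x_1,\dots,x_n\in\mathbb R^d$ and want to approximate

$$\bar x=\frac1n\sum_{i=1}^n x_i$$

by talking to their neighbors. Gossip algorithms do this by repeatedly exchanging mass along the edges, with weights given by a mixing matrix $W$. They are the communication primitive of most decentralized optimization methods.

**Compressed Gossip.** Koloskova et al. (2019) allow any compressor $Q$ with $\mathbb E\|Q(x)-x\|^2\le(1-\omega)\|x\|^2$. They prove that Choco-Gossip reaches accuracy $\epsilon$ in $O(\omega^{-1}\delta^{-2}\log\frac1\epsilon)$ rounds, whatever the size of the network. The dependence on $\delta$ has since been improved, but the factor $1/\omega$ has remained.

**Rounds and Bits.** A compressor of quality $\omega$ needs $\Omega(\omega d)$ bits per message (Safaryan et al., 2020). These guarantees therefore promise no saving in total communication beyond the word length. The ring experiment of Koloskova et al. shows the same effect: random sparsification to 1% uses about as much data as exact gossip. Top-$k$ sparsification, however, adapts to its input, and a more elaborate encoder could predict future messages or send only when it has news. We ask whether any such device can change the order of the total cost.

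**Contributions.**

- We prove a lower bound of $\Omega(d\,\delta^{-1/2}\log\frac1\epsilon)$ bits per node for *every* method of compression (Theorems 1 and 2). To our knowledge, it is the first bound for arbitrary encodings in which the dimension and the network factor multiply.
- We match this bound for all $d$, $\delta$ and $\epsilon\le\frac12$. In high dimension and at high accuracy, the two bounds differ by a factor below 4 (Theorem 2).
- Our hard matrices have some negative weights. For nonnegative matrices we obtain the same constant for a narrower class of schemes, which contains Choco-Gossip and its accelerated variants (Theorem 3).
- For the linear system that gossip implicitly solves, we find the optimal distortion at every rate on the hard networks, with no restriction on the form of the algorithm (Theorem 4).

## 2 Related Work

**Upper Bounds.** Zhang et al. (2021) improve the rate of Choco-Gossip to $O(\omega^{-1}\delta^{-1}\log\frac1\epsilon)$. Toghani and Uribe (2021) add momentum for $\omega$ close to one. The best rate we know of for general $\omega$ is $O(\omega^{-1}\delta^{-1/2}\log\frac1\delta\log\frac1\epsilon)$, obtained with Ascent-gossip by Yang et al. (2026b).

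**Lower Bounds on Rounds.** Scaman et al. (2017) show that the factor $\delta^{-1/2}$ is necessary in decentralized optimization with exact messages. Lower bounds involving $\omega$ (Huang et al., 2022; He et al., 2023; Yang et al., 2026a) force the algorithm to use one particular poor compressor, such as random erasure. They do not constrain an algorithm that chooses its own encoding.

**Lower Bounds on Bits.** Cut-set arguments for distributed averaging give order $d\log\frac1\epsilon$ bits per node (Ayaso et al., 2010; Su and El Gamal, 2010). Refinements exist for weighted-sum protocols with Gaussian codebooks (Su and El Gamal, 2010), for trees (Yang et al., 2017) and for noisy links (Xu and Raginsky, 2017). For regression with a coordinator, Ghadiri et al. (2024) obtain a lower bound that grows logarithmically with the condition number. Our bound grows with its square root.

**Techniques.** Celentano et al. (2020) prove lower bounds for first-order methods by passing to trees of large degree, and we adopt this viewpoint. We also use the rectangle property of protocols (Kushilevitz and Nisan, 1997). The telescoping argument in Lemma 11 follows sequential rate–distortion theory (Tatikonda et al., 2004; Tanaka et al., 2017) and the worst additive noise inequality (Diggavi and Cover, 2001). In that theory the source is given in advance. Here the protocol generates the source, and our main step is to show that the source is nevertheless asymptotically Gaussian, with a covariance determined by the protocol's own error.

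The scheme in Section 3.3 combines known ingredients: the difference coding of Choco-Gossip, shrinking quantization noise (Carli et al., 2010), and Nesterov's method with noise proportional to the gradient (Vaswani et al., 2019).

## 3 Average Consensus on a Bit Budget

We collect vectors in matrices such as $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$, and write $\bar X=[\bar x,\dots,\bar x]$. For a random $d\times n$ matrix $Z$, let $\|Z\|_{\rm av}^2=\frac1{nd}\mathbb E\|Z\|_F^2$. *Gaussian inputs* means that $X$ has independent standard normal entries. Logarithms are to base 2 unless written $\ln$.

### 3.1 Gossip Protocols

**Definition 1 (Mixing matrix).** For $\delta\in(0,1)$, let $\mathcal W_\delta$ be the set of symmetric matrices $W$, of any size $n$, with $W\mathbf 1=\mathbf 1$ and $\|W-\frac1n\mathbf 1\mathbf 1^\top\|_2\le1-\delta$. Distinct nodes are neighbors, written $i\sim j$, if $w_{ij}\ne0$. We put

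$$\chi=\frac{2-\delta}{\delta},\qquad r=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad \Lambda=\frac1{1-r^2}=\frac{(1+\sqrt\chi)^2}{4\sqrt\chi}=\Theta(\delta^{-1/2}).$$

Koloskova et al. also require nonnegative entries, although their convergence proof does not use this. Zhang et al. (2021) make no sign assumption.

**Definition 2 (Protocol).** A $T$-round protocol has a shared random seed $R$, independent of the inputs. In round $t$, node $i$ broadcasts a message $q_i^t$ to its neighbors. The message is any measurable function of the node's current *view*, which consists of $R$, $x_i$ and all messages received so far. For each seed it takes countably many values. Writing $m_i^t$ for the first $t$ messages of node $i$, the *cost* is

$$B=\frac1n\sum_{i=1}^nH(m_i^T\mid R).$$

The cost is at most the expected number of bits per node under any prefix-free encoding. The protocol may depend on $W$ and on the law of the inputs.

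**Definition 3 (Gossip protocol).** A protocol is a gossip protocol if each node computes from its final view an output of the form

$$x_i^+=x_i+\sum_jw_{ij}(y_j-y_i),\tag{1}$$

where $y_j\in\mathbb R^d$ is a function of the final view of node $j$. Its *error* is $\|X^+-\bar X\|_{\rm av}^2$.

Form (1) is what makes gossip preserve the average exactly. Choco-Gossip has this form with $y_j=\gamma\sum_t\hat x_j^{(t)}$, where $\gamma$ is its stepsize and $\hat x_j^{(t)}$ is the public copy of node $j$'s iterate. The accelerated schemes of Section 2 also have this form.

### 3.2 Lower Bound for Arbitrary Compression

Appendix B constructs matrices $W_D\in\mathcal W_\delta$ for all large multiples $D$ of 4. They are supported on $D$-regular graphs of large girth, and all their nonzero entries have the same absolute value.

**Theorem 1.** *Fix $\delta,\epsilon\in(0,1)$ and $d,T\ge1$. For all sufficiently large $D$, every $T$-round gossip protocol on $W_D$ with error at most $\epsilon$ on Gaussian inputs has cost*

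$$B\ \ge\ \frac{\Lambda d}{2}\,\log\frac{r^2\delta^2}{\epsilon}.$$

With $b$-bit messages, the theorem forces $T\ge\frac{\Lambda d}{2b}\log\frac{r^2\delta^2}{\epsilon}$. This holds for top-$k$, for vector quantizers, and for encoders with unlimited memory.

The idea of the proof is as follows. By (1), node $i$ must approximate its column of $Y^\star=X(I-W)^\dagger$, up to a shift common to all nodes. On $W_D$, this column is essentially the node's own input plus a signed sum of the columns of its neighbors, up to scaling. Those columns are themselves known only approximately. Hence a fraction $r^2$ of the listeners' uncertainty about the column is shared by node $i$, and its messages act only on the remaining fraction $1/\Lambda$. Appendix C shows that neither interaction nor scheduling changes this.

### 3.3 A Matching Scheme

Let $B^\star(d,\delta,\epsilon)$ be the infimum of all $B$ for which some $T$ has the following property. For every $W\in\mathcal W_\delta$ and every input law with $\|X\|_{\rm av}\le1$, there is a $T$-round gossip protocol with cost at most $B$ and error at most $\epsilon$. If nodes send at least one bit per round, a bound on the bits already bounds $T$.

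In the following scheme, the $\zeta_i^t$ are independent standard normal vectors. Lemma 5 realizes step 2 by a discrete message.

> **Algorithm 1.** Given $\gamma\in(0,\frac12]$, set $\theta=\gamma/\sqrt\chi$ and $\sigma_t^2=\gamma^{-2}(1-\theta)^t$. Start from $a_i^0=b_i^0=x_i$ and $\hat x_i^0=0$. For $t=0,\dots,T-1$, each node $i$ does the following.
>
> 1. Set $x_i^t=(a_i^t+\theta b_i^t)/(1+\theta)$.
> 2. Broadcast $q_i=x_i^t-\hat x_i^t+\sigma_t\zeta_i^t$.
> 3. For $j=i$ and all $j\sim i$, set $\tilde x_j=\hat x_j^t+q_j$ and $\hat x_j^{t+1}=\hat x_j^t+\theta q_j$.
> 4. Set $g_i=\frac1{2-\delta}\sum_jw_{ij}(\tilde x_i-\tilde x_j)$.
> 5. Set $a_i^{t+1}=x_i^t-\gamma g_i$ and $b_i^{t+1}=(1-\theta)b_i^t+\theta x_i^t-\theta\chi g_i$.
>
> Output $x_i^T=(a_i^T+\theta b_i^T)/(1+\theta)$.

**Theorem 2.** *For all $d\ge1$ and $\delta,\epsilon\in(0,1)$,*

$$\frac{\Lambda d}2\log\frac1\epsilon\ \le\ B^\star(d,\delta,\epsilon)\ \le\ O\Big(\frac d{\sqrt\delta}\log\frac2\epsilon\Big),$$

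*with an absolute implied constant. Moreover,*

$$\limsup_{\epsilon\to0}\ \limsup_{d\to\infty}\ \frac{B^\star(d,\delta,\epsilon)}{\frac d2\log\frac1\epsilon}\ \le\ 1+\sqrt\chi\ <\ 4\Lambda .$$

### 3.4 Nonnegative Weights

In a *linear scheme*, the message $q_i^t$ is a compressed linear combination of $x_i$ and of the vectors $q_i^s$ and $\sum_jw_{ij}q_j^s$ for $s<t$. The output is (1), with $y_j$ a linear combination of the $q_j^t$. All coefficients are deterministic scalars, common to all nodes, and may vary with time. Choco-Gossip and Ascent-gossip are linear schemes.

A *block compressor* expresses a vector in an orthonormal basis and splits it into blocks of $d$ coordinates. It then compresses each block by an arbitrary map and encodes each result separately with a prefix-free code. The maps may depend on the block and the round. All nodes use the same maps and the same seed, but the basis may depend on the node. A change of basis does not affect $\omega$, so guarantees stated in terms of $\omega$ cover this setting.

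**Theorem 3.** *Fix $\delta,\epsilon\in(0,1)$, a block size $d$, and $T\ge1$. There are a nonnegative matrix $W'\in\mathcal W_\delta$, a dimension, a basis at each node, and an input law with standard normal marginals at every node, such that the following holds. Every $T$-round linear scheme that uses block compressors in these bases and has error at most $\epsilon$ sends, in expectation, at least*

$$\frac\Lambda2\log\frac{r^2\delta^2}\epsilon$$

*bits per node and coordinate.*

## 4 Decentralized Linear Systems

We now drop requirement (1) and ask the nodes to solve $Y(I-W)=X-\bar X$ directly. On $\mathbf 1^\perp$, this is a positive definite system with condition number at most $\chi$. Node $i$ outputs any function $y_i$ of its final view. The *distortion* is $\|Y-Y^\star\|_{\rm av}^2/\|Y^\star\|_{\rm av}^2$.

**Theorem 4.** *Fix $\delta\in(0,1)$ and a rate $\varrho>0$, and consider Gaussian inputs on $W_D$.*

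*(a) For all $d,T\ge1$ and $\eta>0$, if $D$ is sufficiently large, then every $T$-round protocol with cost at most $\varrho d$ has distortion at least $r^2\,2^{-2\varrho/\Lambda}-\eta$.*

*(b) For every $\eta>0$ there are $d$ and $T$ such that, for all sufficiently large $D$, some $T$-round protocol with cost at most $(\varrho+\eta)d$ has distortion at most $r^2\,2^{-2\varrho/\Lambda}+\eta$.*

A Gaussian vector that is known to the sender can be described with distortion $2^{-2\varrho}$. Computing the solution jointly therefore divides Shannon's exponent by exactly $\Lambda\approx\sqrt\chi/4$.

**Conclusion.** Among gossip guarantees that depend on the network only through its spectral gap, order $d\,\delta^{-1/2}\log\frac1\epsilon$ bits per node is optimal. Once messages are down to a constant number of bits per coordinate, further compression can only spread this cost over more rounds.

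The results have three limitations.

- The hard networks are very large compared with $d$ and $T$. Better bounds that depend on $n$ are not excluded.
- Theorem 1 concerns outputs of the form (1). Averaging by other means can be cheaper, and for Gaussian inputs on a large network the average is simply close to zero.
- For nonnegative matrices we prove only Theorem 3. General protocols may be able to exploit nonnegativity, as fast Laplacian solvers do.

## References

- O. Ayaso, D. Shah, M. Dahleh. Information theoretic bounds for distributed computation over networks of point-to-point channels. *IEEE Trans. Inf. Theory*, 2010.
- C. Bordenave, B. Collins. Eigenvalues of random lifts and polynomials of random permutation matrices. *Ann. Math.*, 2019. arXiv:1801.00876.
- R. Carli, F. Bullo, S. Zampieri. Quantized average consensus via dynamic coding/decoding schemes. *Int. J. Robust Nonlinear Control*, 2010.
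- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- S. Diggavi, T. Cover. The worst additive noise under a covariance constraint. *IEEE Trans. Inf. Theory*, 2001.
- I. Dumitriu, T. Johnson, S. Pal, E. Paquette. Functional limit theorems for random regular graphs. *Probab. Theory Relat. Fields*, 2013. arXiv:1109.4094.
- M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. Woodruff, G. Ye. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.
- Y. He, X. Huang, K. Yuan. Unbiased compression saves communication in distributed optimization: when and how much? arXiv:2305.16297, 2023.
- X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. arXiv:2206.03665, 2022.
- A. Koloskova, S. U. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. arXiv:1902.00340, 2019.
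- E. Kushilevitz, N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018. arXiv:1701.02827.
- E. Posner. Random coding strategies for minimum entropy. *IEEE Trans. Inf. Theory*, 1975.
- M. Safaryan, E. Shulgin, P. Richtárik. Uncertainty principle for communication compression in distributed and federated learning and the search for an optimal compressor. arXiv:2002.08958, 2020.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- O. Shental, D. Bickson, P. Siegel, J. Wolf, D. Dolev. Gaussian belief propagation for solving systems of linear equations: theory and application. arXiv:0810.1119, 2008.
- H.-I. Su, A. El Gamal. Distributed lossy averaging. *IEEE Trans. Inf. Theory*, 2010.
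- T. Tanaka, K.-K. Kim, P. Parrilo, S. Mitter. Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs. *IEEE Trans. Autom. Control*, 2017.
- S. Tatikonda, A. Sahai, S. Mitter. Stochastic linear control over a communication channel. *IEEE Trans. Autom. Control*, 2004.
- M. T. Toghani, C. A. Uribe. Scalable average consensus with compressed communications. arXiv:2109.06996, 2021.
- S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.
- A. Xu, M. Raginsky. Information-theoretic lower bounds for distributed function computation. *IEEE Trans. Inf. Theory*, 2017.
- S. Yang, W. Yang, W. Jiang, L. Zhang. Distributed online convex optimization with efficient communication: improved algorithm and lower bounds. arXiv:2601.04907, 2026a.
- S. Yang, W. Yang, W. Jiang, Y. Wan, L. Zhang. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026b.
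- Y. Yang, P. Grover, S. Kar. Rate distortion for lossy in-network function computation. *IEEE Trans. Inf. Theory*, 2017. arXiv:1601.06224.
- J. Zhang, K. You, L. Xie. Innovation compression for communication-efficient distributed optimization with linear convergence. arXiv:2105.06697, 2021.

## A Facts from Information Theory

We write $h$ for differential entropy and put $\psi(C)=\frac12\log\det(2\pi e\,C)$. We use two standard facts.

- **(F1)** Conditioning does not increase $h$, and $h(v)\le\psi(\mathbb E\,vv^\top)$.
- **(F2)** Mutual information is lower semicontinuous under weak convergence of the joint law (Posner, 1975). For an independent $N\sim\mathcal N(0,\eta I)$ we have $h(v+N)=\psi(\eta I)+I(v;v+N)$. Hence $h(v+N)$ is weakly lower semicontinuous in the law of $v$, and it is at least $\psi(\eta I)$.

Let $\varphi(a)=a+\log(a+1)+4$. This function is increasing and concave.

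**Lemma 5.** *Suppose a node holds a random vector $v\in\mathbb R^d$ with finite second moment, and let $\sigma>0$. Using a fresh shared seed, it can deliver $v+\sigma\zeta$, where $\zeta$ is standard normal and independent of the past, by a message whose entropy given the seed is at most*

$$\varphi\Big(\frac d2\log\Big(1+\frac{\mathbb E\|v\|^2}{d\sigma^2}\Big)\Big).$$

*Proof.* Li and El Gamal (2018, Theorem 1) show that for any pair $(v,q)$ with $I(v;q)<\infty$, there is a seed $R$ independent of $v$ such that $q$ can be realized as a function of $(v,R)$ with $H(q\mid R)\le\varphi(I(v;q))$. Apply this to $q=v+\sigma\zeta$ and bound $I(v;q)$ by (F1). ∎

## B The Hard Networks

Fix $\delta$, and let $D$ be a large multiple of 4. Let $K$ be the smallest multiple of 4 strictly above $2\sqrt{D-1}/(1-\delta)$. Put $\ell=D$.

**Lemma 6.** *There is a $D$-regular graph on $n\ge D^{5\ell}$ nodes, of girth greater than $5\ell$, with a symmetric signed adjacency matrix $A$ such that $W_D:=A/K\in\mathcal W_\delta$. Its unsigned adjacency matrix has norm at most $3\sqrt D$ on $\mathbf 1^\perp$.*

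*Proof.* Take $D/2$ independent uniform $n\times n$ permutation matrices $P_j$. Set $A=\sum_js_j(P_j+P_j^\top)$, where $(D+K)/4$ of the signs $s_j$ are $+1$ and the rest are $-1$. Then $A\mathbf 1=K\mathbf 1$.

Let $n\to\infty$ with $D$ fixed. By Bordenave and Collins (2019, Theorem 2), the spectrum of such a sum on $\mathbf 1^\perp$ converges in probability, in Hausdorff distance, to the spectrum of the same sum of generators of the free group. For any signs, the limit is a signed adjacency operator of the $D$-regular tree. Signs on a tree can be removed by conjugation, so its norm is $2\sqrt{D-1}$. This is less than both $(1-\delta)K$ and $3\sqrt D$. Thus both spectral claims hold with probability tending to one.

By Dumitriu et al. (2013, Theorem 11), the numbers of cycles of lengths $1,\dots,5\ell$ converge to independent Poisson variables. The girth condition therefore has probability bounded away from zero. For large $n$, all requirements can be met together. ∎

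Define $r_D\in(0,1)$ by $r_D+1/r_D=K/\sqrt{D-1}$, and put $\tau=r_D/\sqrt{D-1}$. Since $r+1/r=2/(1-\delta)$, we have $r_D\to r$ and $D\tau^2\to r^2$ as $D\to\infty$.

For nodes $i,j$ at distance $s\le\ell+1$, let $A^{[s]}_{ij}$ be the product of the signs along the shortest path between them. All other entries of $A^{[s]}$ are zero. Set

$$G=\sum_{s=0}^{\ell}\tau^sA^{[s]},\qquad U=[u_1,\dots,u_n]=XG,\qquad \Pi=I-\tfrac1n\mathbf 1\mathbf 1^\top .$$

**Lemma 7.** *For Gaussian inputs and $D\to\infty$, we have $\operatorname{Cov}(u_i)\to\Lambda I$ and $\|Y^\star-(1+r^2)U\|_{\rm av}\to0$.*

*Proof.* For $s\ge1$, every row of $\tau^sA^{[s]}$ has squared norm $\frac D{D-1}r_D^{2s}$. Summing over $s$ gives the first claim.

Let $M=(1+r_D^2)(I-W_D)=(1+r_D^2)I-\tau A$. The girth condition gives $A^{[1]}A=A^{[2]}+DI$ and $A^{[s]}A=A^{[s+1]}+(D-1)A^{[s-1]}$ for $2\le s\le\ell$. Hence

$$GM=(1-\tau^2)I+r_D^2\tau^\ell A^{[\ell]}-\tau^{\ell+1}A^{[\ell+1]},$$

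and so $\frac1n\|I-GM\|_F^2\to0$. It follows that

$$\|Y^\star-(1+r_D^2)U\Pi\|_{\rm av}=\|X(I-GM)(I-W_D)^\dagger\|_{\rm av}\le\delta^{-1}n^{-1/2}\|I-GM\|_F\to0 .$$

Finally, $\|U-U\Pi\|_{\rm av}^2=\|G\mathbf 1\|^2/n^2\le D^{2\ell+2}/n\to0$. ∎

For $k\sim i$, the *branch* $k\to i$ consists of the nodes within distance $\ell$ of $i$ whose shortest path to $i$ contains $k$. Let $Z_{k\to i}$ be the inputs in this branch, and let $u_{k\to i}=\sum_jG_{jk}x_j$, where $j$ ranges over the branch. For fixed $i$, the variables $x_i$ and $Z_{k\to i}$, $k\sim i$, are independent. Moreover,

$$u_i=x_i+\tau\sum_{k\sim i}A_{ik}u_{k\to i},\qquad \mathbb E\|u_k-u_{k\to i}\|^2=d\cdot O(\tau^2+r_D^{2\ell})\to0 .\tag{2}$$

The second estimate holds because $u_k-u_{k\to i}$ consists of $\tau A_{ik}u_{i\to k}$ and of terms at distance $\ell$ from $k$.

## C Proof of Theorem 1: The Lower Bound

Throughout this section $\delta$, $d$ and $T$ are fixed, the inputs are Gaussian, and $\ell\ge T$.

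### C.1 What a Node Learns from Its Neighbors

In Lemmas 8–11 we consider deterministic protocols on a sequence of networks $W_D$, $D\to\infty$, whose costs converge to some $B<\infty$. Define

$$\mathcal F_i^t=\sigma(x_i,\ m_k^t:k\sim i),\qquad z_i^t=\mathbb E[u_i\mid m_i^t],$$

$$S_i^t=\mathbb E[u_i\mid\mathcal F_i^t],\qquad v_{k\to i}^t=\mathbb E[u_{k\to i}\mid\mathcal F_i^t].$$

Thus $S_i^t$ is what node $i$ knows about $u_i$, and $z_i^t$ is what it has revealed. Note that $m_i^{t+1}$ is $\mathcal F_i^t$-measurable. All these vectors are conditional expectations of Gaussian vectors of bounded variance, so their fourth moments are bounded uniformly.

Unless a node is said to be fixed, $(i,k)$ is a uniformly random ordered pair of neighbors, independent of the inputs. Expectations average over this pair. Conditional expectations and conditional entropies are also conditioned on it. After passing to a subsequence, the limits

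$$C_t=\lim_{D\to\infty}\mathbb E\,(u_i-z_i^t)(u_i-z_i^t)^\top$$

exist for $0\le t\le T$. They satisfy $\Lambda I=C_0\succeq C_1\succeq\dots\succeq C_T$.

**Lemma 8.** *Fix $i$ and $t\ge1$. For $k\sim i$, the transcript $m_k^t$ is a function of $(Z_{k\to i},m_i^{t-1})$, and*

$$v_{k\to i}^t=\mathbb E[u_{k\to i}\mid m_k^t,m_i^{t-1}].$$

*Given $\mathcal F_i^{t-1}$, the increments $v_{k\to i}^t-v_{k\to i}^{t-1}$, $k\sim i$, are independent and centered.*

*Proof.* The neighborhood of $i$ is a tree. Within $T$ rounds, anything outside the branch can therefore influence $k$ only through the messages of $i$. So $m_k^t=\phi_k(Z_{k\to i},m_i^{t-1})$, where $\phi_k$ simulates the branch round by round.

Fix $x_i$ and values $\mu_k$ for all the transcripts $m_k^t$. Together they determine a value $\mu$ of $m_i^{t-1}$. By induction on the rounds,

$$\{m_k^t=\mu_k\text{ for all }k\sim i\}=\bigcap_{k\sim i}\{\phi_k(Z_{k\to i},\mu)=\mu_k\}.$$

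This is a product event. Hence the $Z_{k\to i}$ remain independent given $\mathcal F_i^t$, and the conditional law of each depends only on $(m_k^t,m_i^{t-1})$. The formula for $v^t_{k\to i}$ follows by the tower property.

Given $\mathcal F_i^{t-1}$, the $k$-th increment is a function of $Z_{k\to i}$ alone, so the increments are independent. They are centered because they are martingale increments. ∎

The next lemma shows that a typical neighbor's own messages do not help it to interpret the broadcast of $k$.

**Lemma 9.** *For every $t\le T$, we have $\mathbb E\|v_{k\to i}^t-z_k^t\|^2\to0$.*

*Proof.* Both vectors vanish for $t=0$, so let $t\ge1$. Fix $k$ and put $w=u_k-z_k^t$. Let $1_\mu$ be the indicator of $\{m_k^t=\mu\}$, so that $\mathbb E[w1_\mu]=0$.

By Lemma 8 and (2), the difference $v_{k\to i}^t-z_k^t$ equals $\mathbb E[w\mid m_k^t,m_i^{t-1}]$ up to $o(1)$ in $L^2$. Lemma 8 with the roles exchanged shows that $m_i^{t-1}$ is a function of $(Z_{i\to k},m_k^t)$. For each $i\sim k$, Jensen's inequality therefore gives

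$$\mathbb E\big\|\mathbb E[w\mid m_k^t,m_i^{t-1}]\big\|\le\mathbb E\big\|\mathbb E[w\mid m_k^t,Z_{i\to k}]\big\|=\sum_\mu\mathbb E\big\|\mathbb E[w1_\mu\mid Z_{i\to k}]\big\|.\tag{3}$$

The $Z_{i\to k}$, $i\sim k$, are independent, so Bessel's inequality gives

$$\sum_{i\sim k}\mathbb E\big\|\mathbb E[w1_\mu\mid Z_{i\to k}]\big\|^2\le\mathbb E\big[\|w\|^21_\mu\big].$$

Call $\mu$ heavy if it has probability at least $D^{-1/2}$. There are at most $\sqrt D$ heavy values. By Cauchy–Schwarz, their contribution to (3), averaged over $i\sim k$, is at most

$$\sum_{\mu\text{ heavy}}\Big(\tfrac1D\,\mathbb E\big[\|w\|^21_\mu\big]\Big)^{1/2}\le D^{-1/4}(\mathbb E\|w\|^2)^{1/2}.$$

By Markov's inequality, the remaining values have total probability at most $2H(m_k^t)/\log D$. Their contribution to (3) is at most

$$\big(2H(m_k^t)/\log D\big)^{1/2}(\mathbb E\|w\|^2)^{1/2}.$$

Now average over $k$. Since the cost is bounded, both contributions tend to zero. This gives convergence in $L^1$, and the bounded fourth moments upgrade it to $L^2$. ∎

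For $1\le t\le T$, let $\xi_i^t=S_i^t-S_i^{t-1}$ and $\Sigma_t=r^2(C_{t-1}-C_t)$.

**Lemma 10.** *We have $\mathbb E\,\xi_i^t(\xi_i^t)^\top\to\Sigma_t$. For every $\eta>0$ and an independent $N\sim\mathcal N(0,\eta I)$,*

$$\liminf_{D\to\infty}h(\xi_i^t+N\mid\mathcal F_i^{t-1})\ge\psi(\Sigma_t+\eta I).$$

*Proof.* Write $\Delta_k=v_{k\to i}^t-v_{k\to i}^{t-1}$, so that $\xi_i^t=\tau\sum_{k\sim i}A_{ik}\Delta_k$. By Lemma 8, its conditional covariance is

$$V=\mathbb E\Big[\tau^2\sum_{k\sim i}\Delta_k\Delta_k^\top\ \Big|\ \mathcal F_i^{t-1}\Big].$$

Put $J_k=(z_k^t-z_k^{t-1})(z_k^t-z_k^{t-1})^\top$ and $\bar J=\frac1n\sum_{k=1}^nJ_k$. We make three approximations.

1. By Lemma 9 and Cauchy–Schwarz, $\mathbb E\|\frac1D\sum_{k\sim i}(\Delta_k\Delta_k^\top-J_k)\|_F\to0$.
2. Apply the bound on the unsigned adjacency matrix from Lemma 6 to each entry of $(J_k)_k$, for each realization. This gives $\mathbb E\|\frac1D\sum_{k\sim i}J_k-\bar J\|_F^2\le\frac9D\,\mathbb E\|J_k\|_F^2\to0$.
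3. The matrices $J_k$ and $J_{k'}$ are independent when $k$ and $k'$ are more than $2T$ apart. Hence $\mathbb E\|\bar J-\mathbb E\bar J\|_F^2=O(D^{2T+1}/n)\to0$. Orthogonality of martingale increments gives $\mathbb E\bar J\to C_{t-1}-C_t$.

Since $D\tau^2\to r^2$, Jensen's inequality yields $\mathbb E\|V-\Sigma_t\|_F\to0$. This proves the first claim.

For the second claim, let

$$\Gamma=\|V-\Sigma_t\|_F+\tau^3\sum_{k\sim i}\mathbb E\big[\|\Delta_k\|^3\mid\mathcal F_i^{t-1}\big].$$

Then $\mathbb E\Gamma\to0$, because $D\tau^3\to0$. Replace the conditionally independent summands of $\xi_i^t$ one at a time by Gaussians with the same covariance. A third-order Taylor expansion gives, for all $a\in\mathbb R^d$,

$$\Big|\mathbb E\big[e^{\sqrt{-1}\langle a,\xi_i^t\rangle}\mid\mathcal F_i^{t-1}\big]-e^{-a^\top\Sigma_ta/2}\Big|\le(\|a\|^2+\|a\|^3)\,\Gamma .$$

Fix $\epsilon'>0$. By Lévy's continuity theorem and (F2), there is a deterministic $\kappa>0$ such that, whenever $\Gamma\le\kappa$, the conditional law of $\xi_i^t+N$ has entropy at least $\psi(\Sigma_t+\eta I)-\epsilon'$. This event has probability tending to one. On its complement, the entropy is still at least $\psi(\eta I)$. Take expectations and let $\epsilon'\to0$. ∎

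### C.2 The Cost of Passing It On

**Lemma 11.** *The matrices $P_t=C_t-r^2C_{t-1}$ are positive definite, and*

$$B\ \ge\ \frac12\sum_{t=1}^T\log\frac{\det C_{t-1}}{\det(\Lambda P_t)}\ \ge\ \frac\Lambda2\log\frac{\det C_0}{\det C_T}.$$

*Proof.* We drop the index $i$. Since $S^0=x$ and $(1-r^2)C_0=I$, Lemma 10 gives

$$\operatorname{Cov}(S^t)\to I+\sum_{s=1}^t\Sigma_s=C_0-r^2C_t.\tag{4}$$

As $m^t$ is $\mathcal F^{t-1}$-measurable, we have $z^t=\mathbb E[S^{t-1}\mid m^t]$. Also $\operatorname{Cov}(z^t)\to C_0-C_t$. Hence $\operatorname{Cov}(S^{t-1}-z^t)\to P_t$. In particular $P_t\succeq0$, so every $C_t$ is positive definite by induction. Note also that $P_t+\Sigma_t=C_t/\Lambda$.

Fix $\eta>0$. Take independent $N_0,\dots,N_T\sim\mathcal N(0,\eta I)$, and put $\tilde S^t=S^t+N_0+\dots+N_t$. Define

$$\alpha_t=h(\tilde S^t\mid m^t),\qquad\beta_t=h(\tilde S^{t-1}\mid m^t).$$

These entropies are finite by (F1) and (F2). We have

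$$H(q^t\mid m^{t-1})\ge I(\tilde S^{t-1};q^t\mid m^{t-1})=\alpha_{t-1}-\beta_t .$$

Summing over $t$, the cost of the protocol is at least

$$\alpha_0-\alpha_T+\sum_{t=1}^T(\alpha_t-\beta_t).\tag{5}$$

To bound $\alpha_t-\beta_t$, put $e=\tilde S^{t-1}-z^t$ and $f=\xi^t+N_t$. These vectors are centered and uncorrelated. Their covariances tend to $P=P_t+t\eta I$ and $\Sigma=\Sigma_t+\eta I$, respectively. Expanding $h(e,f\mid m^t)=h(e+f,f\mid m^t)$ by the chain rule gives

$$\alpha_t-\beta_t=h(e+f\mid m^t)-h(e\mid m^t)=h(f\mid e,m^t)-h(f\mid e+f,m^t).$$

The pair $(e,m^t)$ is determined by $\mathcal F^{t-1}$ and $N_0,\dots,N_{t-1}$. By Lemma 10,

$$h(f\mid e,m^t)\ge h(f\mid\mathcal F^{t-1})\ge\psi(\Sigma)-o(1).$$

Next apply (F1) to $f-\Sigma(P+\Sigma)^{-1}(e+f)$. Its covariance tends to $\Sigma(P+\Sigma)^{-1}P$, so

$$h(f\mid e+f,m^t)\le\psi(\Sigma)+\psi(P)-\psi(P+\Sigma)+o(1).$$

Together these bounds give

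$$\alpha_t-\beta_t\ge\psi\big(C_t/\Lambda+(t+1)\eta I\big)-\psi(P_t+t\eta I)-o(1).$$

For the end terms, $\alpha_0=\psi(C_0/\Lambda+\eta I)$. Applying (F1) to $\tilde S^T-z^T$ gives $\alpha_T\le\psi(C_T/\Lambda+(T+1)\eta I)+o(1)$. Substituting into (5) and letting $D\to\infty$,

$$B\ge\sum_{t=1}^T\Big[\psi(C_{t-1}/\Lambda+t\eta I)-\psi(P_t+t\eta I)\Big].$$

Now let $\eta\to0$. As $B$ is finite, each $P_t$ must be positive definite, and the first inequality follows.

For the second inequality, write $C_t=r^2C_{t-1}+(1-r^2)\Lambda P_t$. Concavity of $\log\det$ gives

$$\log\frac{\det C_{t-1}}{\det C_t}\le(1-r^2)\log\frac{\det C_{t-1}}{\det(\Lambda P_t)}.$$

Summing over $t$ completes the proof. ∎

**Lemma 12.** *There are numbers $\eta_D\to0$ such that every $T$-round protocol on $W_D$, of any cost $B$, satisfies*

$$\mathcal E:=\frac1{nd}\sum_{i=1}^n\mathbb E\big\|u_i-\mathbb E[u_i\mid\text{final view of }i]\big\|^2\ \ge\ r^2\Lambda\,2^{-2B/(\Lambda d)}-\eta_D .$$

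*Proof.* Consider deterministic protocols first. If the claim fails, there are $\eta>0$ and a sequence of protocols, with $D\to\infty$ and costs $B_D$, such that $\mathcal E\le r^2\Lambda2^{-2B_D/(\Lambda d)}-\eta$. Since $\mathcal E\ge0$, the costs are bounded. Pass to a subsequence as in Section C.1, with $B_D\to B$. By (4), $\mathcal E\to\frac{r^2}d\operatorname{tr}C_T$. The AM–GM inequality and Lemma 11 give

$$\tfrac1d\operatorname{tr}C_T\ge(\det C_T)^{1/d}\ge\Lambda\,2^{-2B/(\Lambda d)},$$

which is a contradiction.

For a randomized protocol, apply the deterministic bound to each value of the seed. Then average, using the convexity of $B\mapsto2^{-2B/(\Lambda d)}$. ∎

**Proof of Theorem 1.** By (1), $X^+-\bar X=(Y^\star-Y)(I-W_D)$. Put $F=(1+r^2)U-Y$, with columns $f_i$. Lemma 7 gives

$$\|X^+-\bar X\|_{\rm av}\ge\delta\,\|F\Pi\|_{\rm av}-o(1).$$

We have $\|F\Pi\|_F^2=\frac1{2n}\sum_{i,j}\|f_i-f_j\|^2$. Condition on the seed. If $i$ and $j$ are more than $2\ell$ apart, then $f_i$ and $f_j$ are independent, so

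$$\mathbb E\|f_i-f_j\|^2\ge\operatorname{tr}\operatorname{Cov}(f_i)+\operatorname{tr}\operatorname{Cov}(f_j).$$

For each $i$, all but $D^{2\ell+1}=o(n)$ nodes $j$ are this far away. Since $y_i$ is a function of the view of node $i$, the quantity $\operatorname{tr}\operatorname{Cov}(f_i)$ is at least the minimum mean squared error of estimating $u_i$ from that view. Averaging over the seed gives $\|F\Pi\|_{\rm av}^2\ge(1-o(1))\,\mathcal E$.

As $\mathcal E\le\Lambda+o(1)$, Lemma 12 now gives, uniformly over protocols,

$$\epsilon\ge\delta^2r^2\Lambda\,2^{-2B/(\Lambda d)}-o(1).$$

For large $D$, the $o(1)$ term is at most $(\Lambda-1)\epsilon$. Then $\epsilon\ge\delta^2r^22^{-2B/(\Lambda d)}$, which is the claim. ∎

## D Proof of Theorem 2: The Bit Complexity

By induction, the variables $a^t$, $b^t$ and $x^t$ of Algorithm 1 all have the form (1). The algorithm is therefore a gossip protocol.

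**Lemma 13.** *If $\|X\|_{\rm av}\le1$, then the iterates of Algorithm 1 satisfy*

$$\|X^t-\bar X\|_{\rm av}^2\le\Big(4\gamma^2+\frac\gamma{1-\gamma}\Big)\sigma_t^2\le\frac4\gamma(1-\theta)^t .$$

*Proof.* The average is preserved. It suffices to study one coordinate along one eigenvector of $(I-W)/(2-\delta)$ in $\mathbf 1^\perp$. Its eigenvalue $\lambda$ lies in $[\mu,1]$, where $\mu=1/\chi$. One step reads

$$a^+=x-\gamma\lambda(x+\sigma_t\zeta),\qquad b^+=c-\frac{\theta\lambda}\mu(x+\sigma_t\zeta),\qquad c=(1-\theta)b+\theta x.$$

Let $\Psi=a^2/\lambda+\mu b^2/\lambda^2$. Since $\theta^2=\gamma^2\mu$ and $\lambda\le1$,

$$\mathbb E_\zeta\Psi^+\le\frac{x^2}\lambda+\frac{\mu c^2}{\lambda^2}-\frac{2\theta cx}\lambda-2\gamma x^2+2\gamma^2(x^2+\sigma_t^2).$$

By convexity and $\mu\le\lambda$, we have $\mu c^2/\lambda^2\le(1-\theta)\mu b^2/\lambda^2+\theta x^2/\lambda$. The identity $\theta(b-x)=x-a$ gives

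$$2\theta cx=2\theta x^2+2(1-\theta)x(x-a)\ge2\theta x^2+(1-\theta)(x^2-a^2).$$

After substitution, the multiples of $x^2/\lambda$ cancel, and we obtain

$$\mathbb E_\zeta\Psi^+\le(1-\theta)\Psi-2\gamma(1-\gamma)x^2+2\gamma^2\sigma_t^2.\tag{6}$$

The recursion is linear with constant coefficients. Hence, for some numbers $\alpha_t$ and $\beta_s$,

$$x^t=\alpha_tx^0+\sum_{s=1}^t\beta_s\sigma_{t-s}\zeta^{t-s}.$$

We bound the two parts separately. Without noise, (6) gives $\Psi_t\le(1-\theta)^t\cdot2(x^0)^2/\lambda$. Also $x^2\le2a^2+2\theta^2b^2\le2\lambda\Psi$. Thus $\alpha_t^2\le4(1-\theta)^t$.

Now take $x^0=0$, and let $\nu_t=\mathbb E(x^t)^2/\sigma_t^2=\sum_{s\le t}\beta_s^2(1-\theta)^{-s}$. This sequence is nondecreasing. Dividing (6) by $\sigma_{t+1}^2$ gives

$$\frac{\mathbb E\Psi_{t+1}}{\sigma_{t+1}^2}\le\frac{\mathbb E\Psi_t}{\sigma_t^2}+\frac{2\gamma}{1-\theta}\big(\gamma-(1-\gamma)\nu_t\big).$$

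If some $\nu_t$ exceeded $\gamma/(1-\gamma)$, continuing the recursion would make $\mathbb E\Psi$ negative. So $\nu_t\le\gamma/(1-\gamma)$ for all $t$.

Summing the two parts over coordinates and eigenvectors gives the first inequality. The second uses $\gamma\le\frac12$. ∎

**Proof of the upper bounds.** Take $T=\lceil\theta^{-1}\ln\frac4{\gamma\epsilon}\rceil$. By Lemma 13, the error is at most $\epsilon$.

To bound the cost, put $e_t=\|X^t-\bar X\|_{\rm av}^2$, $\hat e_t=\|\hat X^t-\bar X\|_{\rm av}^2$ and $s_t=\|X^t-\hat X^t\|_{\rm av}^2$. The update of $\hat X$ gives

$$\hat e_{t+1}=(1-\theta)\hat e_t+\theta e_t-\theta(1-\theta)s_t+\theta^2\sigma_t^2.$$

Divide by $\theta\sigma_t^2$ and average over $t<T$. The terms in $\hat e$ telescope, and we have $\hat e_0\le1$ and $\theta T\ge1$. For $\bar s=\frac1T\sum_{t<T}s_t/\sigma_t^2$, Lemma 13 yields

$$(1-\theta)\bar s\le5\gamma^2+\frac\gamma{1-\gamma}+\theta,\qquad\text{and so}\qquad1+\bar s\le\frac{1+5\gamma^2}{(1-\gamma)(1-\theta)}.$$

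By Lemma 5 and Jensen's inequality over nodes and rounds, the cost is at most

$$T\,\varphi\Big(\frac d2\log\frac{1+5\gamma^2}{(1-\gamma)(1-\theta)}\Big).$$

For $\gamma=\frac12$ this is $O(d\,\delta^{-1/2}\log\frac2\epsilon)$. For general $\gamma$, divide by $\frac d2\log\frac1\epsilon$ and let first $d\to\infty$ and then $\epsilon\to0$. The limit is $\theta^{-1}\ln\frac{1+5\gamma^2}{(1-\gamma)(1-\theta)}$, which tends to $1+\sqrt\chi$ as $\gamma\to0$. ∎

**Proof of the lower bound.** Suppose $B$ and $T$ have the property that defines $B^\star$. Fix an integer $p\ge1$, and start from Gaussian inputs $X_0$ on $W_D$. Given $X_j$, run the protocol for the law of $X_j/\|X_j\|_{\rm av}$ with a fresh seed. Undo the scaling to obtain $X_{j+1}$.

The average is preserved and $\|\bar X\|_{\rm av}^2=1/n$. Therefore

$$1/n\le\|X_{j+1}\|_{\rm av}^2\le\epsilon\|X_j\|_{\rm av}^2+1/n .$$

The $p$ stages form a single gossip protocol, since the rescaled vectors $y_i$ add up. It has $pT$ rounds, cost at most $pB$, and error at most $\epsilon^p+p/n$. For large $D$ this error is at most $2\epsilon^p$, so Theorem 1 gives

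$$pB\ge\frac{\Lambda d}2\log\frac{r^2\delta^2}{2\epsilon^p}.$$

Divide by $p$ and let $p\to\infty$. ∎

## E Proof of Theorem 3: Nonnegative Weights

Take $W=W_D$ from Theorem 1. We build a nonnegative network in which every node simulates the whole network $W$.

Write $W=V\operatorname{diag}(\lambda_1,\dots,\lambda_n)V^\top$, where $V$ is orthogonal with first column $\mathbf 1/\sqrt n$, and $\lambda_1=1$. The new nodes are the sign vectors $s\in\{1\}\times\{\pm1\}^{n-1}$. Define

$$w'_{ss'}=\prod_{j=2}^n\frac{1+\lambda_js_js_j'}2,\qquad O_s=V\operatorname{diag}(s)V^\top .$$

The matrix $W'$ is a tensor product of nonnegative symmetric stochastic $2\times2$ matrices. Its eigenvalues are the products of subsets of $\lambda_2,\dots,\lambda_n$, so $W'\in\mathcal W_\delta$. Each $O_s$ is symmetric and orthogonal. Since $\sum_{s'}w'_{ss'}s'_j=\lambda_js_j$, we have

$$\sum_{s'}w'_{ss'}O_{s'}=WO_s,\qquad2^{1-n}\sum_sO_s=\tfrac1n\mathbf 1\mathbf 1^\top.\tag{7}$$

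Let $X\in\mathbb R^{d\times n}$ be Gaussian. Node $s$ receives $XO_s$, which is a standard normal vector of dimension $nd$. Its basis is the one in which $Z\in\mathbb R^{d\times n}$ has coordinates $ZO_s$, and the blocks are the $n$ columns. Its compressor is thus $Z\mapsto Q(ZO_s)O_s$, where $Q$ acts on each column separately.

Compare a linear scheme on $W'$ with the scheme on $W$ that has the same coefficients and input $X$, and in which node $i$ uses the map of block $i$. Let $M_t\in\mathbb R^{d\times n}$ be the matrix of round-$t$ messages on $W$. By (7) and induction on $t$, node $s$ of $W'$ sends $M_tO_s$ and outputs $X^+O_s$.

Again by (7), the average input on $W'$ is $\bar X=\bar XO_s$. The two runs therefore have the same error. Every node of $W'$ transmits the codewords of all $n$ nodes of $W$, so its expected number of bits is at least $nB$, where $B$ is the cost on $W$. Divide by the dimension $nd$ and apply Theorem 1. ∎

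## F Proof of Theorem 4: The Distortion–Rate Function

**Part (a).** By Lemma 7, $\|Y^\star\|_{\rm av}^2\to(1+r^2)^2\Lambda$ and $\|Y-Y^\star\|_{\rm av}\ge(1+r^2)\sqrt{\mathcal E}-o(1)$. The claim follows from Lemma 12.

**Part (b).** We use a damped and noisy version of broadcast Gaussian belief propagation (Shental et al., 2008). Put

$$\gamma=1-2^{-2\varrho/T},\qquad p_t=(1-\gamma/\Lambda)^t,\qquad c_t=\Lambda(1-p_t).$$

We now use the letters $z$ and $S$ for variables of the protocol. Starting with all $z$ variables equal to zero, run

$$S_i^t=x_i+\tau\sum_{k\sim i}A_{ik}z_{k\to i}^t,\qquad q_i^{t+1}=\gamma(S_i^t-z_i^t)+\sqrt{\gamma(1-\gamma)p_t}\;\zeta_i^t,$$

$$z_i^{t+1}=z_i^t+q_i^{t+1},\qquad z_i^{t+1}-z_{i\to k}^{t+1}=(1-\gamma)(z_i^t-z_{i\to k}^t)+\gamma\tau A_{ik}z_{k\to i}^t .$$

The messages are sent by Lemma 5. Both ends of an edge can compute $z_{i\to k}^t$ and $z_{k\to i}^t$ from their two broadcast streams. Node $i$ outputs $(1+r^2)S_i^T$.

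Eliminating $z_i$ gives

$$z_{i\to k}^{t+1}=(1-\gamma)z_{i\to k}^t+\gamma\Big(x_i+\tau\sum_{j\sim i,\,j\ne k}A_{ij}z_{j\to i}^t\Big)+\sqrt{\gamma(1-\gamma)p_t}\;\zeta_i^t .$$

By induction, $z_{i\to k}^t$ depends only on the inputs and noises in the branch $i\to k$, and it has bounded variance. Consequently $z_i^t-z_{i\to k}^t=O(\tau)$ in $L^2$.

Consider one coordinate at one node, and write $\simeq$ for equality up to $o(1)$ as $D\to\infty$, uniformly over nodes. We show by induction on $t$ that

$$\mathbb E[uz^s]\simeq\mathbb E[z^{s'}z^s]\simeq c_s\qquad\text{for }s\le s'\le t.\tag{8}$$

This is trivial for $t=0$. Suppose it holds for $t$. By (2) and the independence of the branches,

$$\mathbb E[uS^s]\simeq\mathbb E[S^tS^s]\simeq1+r^2c_s\qquad\text{for }s\le t.\tag{9}$$

So $u-S^t$ is asymptotically uncorrelated with $S^0,\dots,S^t$. It is also independent of the node's own noises. Hence it is asymptotically uncorrelated with $z^0,\dots,z^{t+1}$, which are fixed linear combinations of these variables.

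Together with (8), this shows that $S^t-z^t=(u-z^t)-(u-S^t)$ is asymptotically uncorrelated with $z^0,\dots,z^t$. Therefore

$$\mathbb E(S^t-z^t)^2\simeq1+r^2c_t-c_t=p_t.$$

It follows that $\mathbb E[q^{t+1}z^s]\simeq0$ for $s\le t$, and that

$$\mathbb E(q^{t+1})^2\simeq\mathbb E[uq^{t+1}]\simeq\gamma p_t=c_{t+1}-c_t .$$

This proves (8) for $t+1$.

By (9), $\mathbb E(u-S^T)^2\simeq\Lambda-1-r^2c_T=r^2\Lambda p_T$. By Lemma 7, the distortion therefore tends to $r^2p_T$.

The signal-to-noise ratio of each message tends to $\gamma/(1-\gamma)$. By Lemma 5, the cost is at most

$$T\varphi(\varrho d/T)+o(1)=\varrho d+T\log(\varrho d/T+1)+4T+o(1).$$

Finally, $p_T\to2^{-2\varrho/\Lambda}$ as $T\to\infty$. Choosing first $T$, then $d$, and then $D$ sufficiently large completes the proof. ∎
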